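# Capacity and Equilibrium in Non-Preemptive Queues with Advance Reservations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study an $M/D/1$ queue with advance reservations (AR) in which service cannot be interrupted. Time is continuous, and each reservation receives the earliest free slot at or after its desired time. When all reservations precede the service period, we derive the stability region and the mean waiting times exactly. Reservations jam the calendar at the load $\rho_c\approx0.8417$ that solves $\int_0^{\rho_c}(1-e^{-u})u^{-1}du=\ln 2$. We then find all symmetric equilibria of the game in which customers choose whether to pay for AR. If the utilization $\rho$ lies between $\rho_c$ and $1$, every reservation cost below $\rho/(2(1-\rho))$ makes the queue unstable at equilibrium, although it is stable without AR. Next, we let booking and service run concurrently, with non-strategic customers who book up to $T$ time units ahead. For continuous lead times with full support, the mean wait grows linearly in $T$ exactly when $\rho>\rho_c$, and we find the coefficient. Finally, we return to separate booking and service periods and determine the capacity for every service time distribution within a factor of $5/2$. It is zero if and only if the service time has no exponential moment.

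## 1 Introduction

A reservation commits a server to a particular time. Commitments made in arbitrary order leave gaps between them, and a gap that is shorter than a job is lost unless jobs can be split. A provider that offers advance reservations (AR) therefore needs to know how much capacity they destroy, and whether self-interested customers will reserve enough for the loss to matter.

Simhon and Starobinski (2018) formulated the choice between reserving and walking in as a game in an $M/D/1$ queue. Their analysis rests on two assumptions. Service is preemptive-resume, so reservations change the order of service but waste no capacity. In addition, all reservations are made before any service begins. The first assumption removes the question above, and it fails for operations, repairs and many computing jobs. In this paper we remove the first assumption, and then also analyze the queue without the second.

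Without preemption, the system is no longer a standard priority queue, since a customer's start depends on reservations lying further in the future. We show that it can still be solved. Reservations can be accommodated up to a load of $\rho_c\approx0.8417$, and the wait of the last customer to reserve diverges quadratically at that load. We also find exactly how much capacity remains for customers who do not reserve.

These formulas give the equilibrium structure. Multiple equilibria appear at utilization $(16-\sqrt{118})/23\approx0.223$, compared with $1/2$ under preemption. Above $\rho_c$, every reservation cost admits an equilibrium in which a positive fraction of customers has infinite waiting time. For low costs there is no other equilibrium.

We then consider a rolling system, in which non-strategic customers book up to $T$ time units ahead while service is in progress. This system is stable whenever $\rho<1$, but $\rho_c$ still marks a phase transition as $T\to\infty$. For example, at 90% utilization with uniform lead times, the first available appointment is about $0.69\,T$ away.

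Last, we allow general service times in the two-period model. The capacity is then governed by the moment generating function of the service time. With lognormal or Pareto service times, every positive reservation rate is unstable under every booking rule that grants a requested slot whenever it is free.

Section 2 reviews related work and Section 3 defines the game. Section 4 derives the waiting times and Section 5 the equilibria. Sections 6 and 7 treat rolling reservations and general service times. Section 8 concludes.

## 2 Related Work

Hassin and Haviv (2003) survey queueing games. Simhon and Starobinski (2014) introduce AR games for loss systems, and their 2018 paper, whose game we adopt, treats the preemptive queue. Haviv and Winter (2020) design priority fees that perform well in the worst equilibrium. In the last two papers, customers' choices do not affect stability.

Analytical work on uninterrupted reservations mostly rejects conflicting requests or uses an infinite-server proxy; see Virtamo (1992), Coffman et al. (1998), Levi and Shi (2015), and Maillardet and Taylor (2016). Schedulers that postpone conflicting requests are evaluated by simulation in Feitelson and Mu'alem Weil (1998) and Smith et al. (2000). We know of no earlier exact waiting times or equilibrium analysis for the model considered here.

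With rejection, the calendar is the parking process of Rényi (1958), whose solution involves the function $J$ used below. Conditioning on a free interval to separate its two sides is the shielding argument of random sequential adsorption (Evans 1993). Rodgers and Filipe (1997) study adsorption in which a rejected particle moves on until it finds room. Our calendar is a one-directional continuum model of that kind, and the rate equation for the probability of a free slot belongs to that circle of ideas. Our contribution is its rigorous treatment, together with the results on delays, equilibria, rolling reservations and general service times. Related enumerative models include linear probing (Konheim and Weiss 1966) and continuous parking sequences (Ehrenborg et al., arXiv:2612.41502).

We also use the completion times and preemptive-repeat discipline of Gaver (1962), and a decomposition of the type found by Fuhrmann and Cooper (1985). The role of exponential moments for jobs that must restart is studied by Asmussen et al. (2008).

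## 3 Game Description

There is one server. Until Section 7, each service takes one time unit and the arrival rate is $\rho\in(0,1)$. A reservation period is followed by the service period $[0,\infty)$.

Each customer has a desired starting time $s$ and an independent request time in the reservation period, drawn from a continuous distribution. Only the order of requests matters, so we replace the request time by its quantile multiplied by $\rho$, which we call the *rank* $u$. The customers $(s,u)$ form a unit-rate Poisson process on $(0,\infty)\times[0,\rho]$.

In increasing order of rank, each customer chooses to reserve ($AR$) or not ($AR'$). A customer who reserves receives the earliest start $y\ge s$ such that $(y,y+1)$ meets no earlier reservation. The other customers are served first-come-first-served. Each of them starts as soon as a whole service fits before the next reservation.

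A customer pays his or her waiting time, plus a cost $C>0$ for reserving. As in Simhon and Starobinski (2018), customers decide without seeing the calendar, strategies are symmetric and depend only on rank, and the initial transient is ignored. Thus an expected waiting time is the mean of the limiting distribution as $s\to\infty$. It is infinite if the wait tends to infinity in probability. Ties, including ties between infinite costs, are resolved in favor of $AR'$.

We use the functions
$$a(t)=\frac{1-e^{-t}}{t},\qquad J(t)=\exp\int_0^t a(u)\,du,\qquad g=J'=aJ,\qquad \varphi=\frac2J-1,$$
with $a(0)=1$. We define $\rho_c\approx0.84175$ by $J(\rho_c)=2$.

## 4 Waiting Time Analysis

### 4.1 Structure of the Calendar

A time $x$ is *feasible* if $(x,x+1)$ is unreserved, and *blocked* otherwise. Let $F$ be the set of feasible times. A request for time $s$ receives the first point $y\ge s$ of $F$ and removes $(y-1,y+1)$ from $F$. Hence blocked periods have length at least $2$, and a request with $y>s$ removes no feasible point to the left of $y$.

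Let $F^{\le x}$ and $F^{>x}$ be the feasible sets obtained by keeping only the requests with $s\le x$ and with $s>x$, respectively.

**Lemma 1.** *For any finite sequence of requests:*

1. *If no desired time lies in $(x,x+1)$, then $F$ and $F^{\le x}$ agree on $(-\infty,x]$.*
2. *$x\in F$ if and only if $x\in F^{\le x}\cap F^{>x}$. In that case $F$ agrees with $F^{\le x}$ on $(-\infty,x]$ and with $F^{>x}$ on $[x,\infty)$.*

*Proof.* We use induction on the requests. In part 1, a request with $s\ge x+1$ removes only points greater than $x$. A request with $s\le x$ either receives the same start $y\le x$ in both systems, or is pushed past $x$ in both. In the latter case it removes no feasible point up to $x$.

In part 2, suppose that $x$ is still feasible. The next request receives the same start in the full system as in its own subsystem. Either it removes $x$ from both, permanently, or it affects only its own side of $x$. ∎

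Almost surely there are arbitrarily large $x$ as in part 1. The systems restricted to $s\le L$ therefore stabilize on every bounded interval as $L\to\infty$. This defines the feasible set $F_t\subset[0,\infty)$ after all ranks up to $t$ have reserved, and Lemma 1 applies to it. We call $t$ the *reservation load*. Let $\mathbb P_t$ denote the law of $F_t$ conditioned on $0\in F_t$.

**Lemma 2.** *Let $Y$ be the first feasible point at or after a fixed time, or the left endpoint of the $j$-th feasible period. Given $Y=y<\infty$ and the feasible set up to $y$, the feasible set from $y$ onward is distributed as $F^{>y}$ conditioned on $y\in F^{>y}$.*

*Under $\mathbb P_t$, feasible and blocked periods form an alternating renewal process with independent periods. Feasible periods are exponential with rate $t$, and blocked periods are copies of a variable $B\in[2,\infty]$.*

*Proof.* Every start is a desired time plus a non-negative integer. Hence $Y$ is either the fixed time (or $0$) or a point of this form. For each such value $y$, the requests with $s>y$ form a Poisson process independent of those with $s\le y$; for the random values this is the Mecke formula. By Lemma 1, the event $\{Y=y\}$ is the intersection of $\{y\in F^{>y}\}$ with an event determined by the requests with $s\le y$. On this event, each side of $F$ is given by its own subsystem. Summing over $y$ proves the first claim.

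Next, $[0,x]\subset F_t$ if and only if no desired time lies in $(0,x]$ and $x\in F_t^{>x}$. Thus $\mathbb P_t([0,x]\subset F_t)=e^{-tx}$. Restarting at $x$ on this event shows that the following blocked period is independent of the feasible one. Restarting at left endpoints gives the renewal property. ∎

For $\theta>0$, define
$$\Psi(\theta,t)=\theta+t\,\mathbb E_t[1-e^{-\theta B}].$$
We write $\Psi_\theta=\partial\Psi/\partial\theta$ and $\tilde a=a(t+\theta)$.

**Lemma 3.** *For all $t\ge0$ we have $\mathbb P(0\in F_t)=1/J(t)$. Moreover, $\Psi$ is absolutely continuous in $t$, and*
$$\frac{\partial}{\partial t}\ln\Psi=\tilde a\,(1+\Psi_\theta-\tilde a\Psi),\qquad \Psi(\theta,0)=\theta. \tag{1}$$

*Proof.* As $t$ increases, new requests arrive with intensity $ds\,dt$. Let $\gamma(t)=\mathbb P(0\in F_t)$. A new request removes $0$ exactly when $s<1$ and $[0,s]\subset F_t$. Hence $\gamma'=-a\gamma$, and $\gamma=1/J$.

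Let $\Phi=\mathbf 1\{0\in F_t\}\int_{F_t}e^{-\theta x}dx$, and let $y(s)$ be the first feasible point at or after $s$, or $\infty$ if there is none. Summing over renewal cycles gives
$$\mathbb E_t\Phi=\frac1\Psi,\qquad \mathbb E_t\int_0^\infty e^{-\theta y(s)}ds=\frac{1+t\,\mathbb E_t[Be^{-\theta B};B<\infty]}{\Psi}=\frac{\Psi_\theta}{\Psi}.$$
Under $\mathbb P_t$, the expected rate of decrease of $\Phi$ has three parts.

- *Points removed to the left of the new start.* A feasible point $x$ is removed in this way by requests in $(x,x+1)$ that lie in its feasible period. These have mean rate $a(t)$, so the contribution is $a(t)/\Psi$.
- *Points removed to the right of the new start.* Given $y(s)$, their mean weight is $e^{-\theta y(s)}\int_0^1e^{-(t+\theta)h}dh=\tilde a e^{-\theta y(s)}$. The contribution is $\tilde a\Psi_\theta/\Psi$.
- *Removal of $0$.* All remaining weight is then lost too. The contribution is $\int_0^1e^{-ts}e^{-\theta s}(1/\Psi-\tilde a)\,ds=\tilde a(1/\Psi-\tilde a)$.

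Therefore
$$\frac{\partial}{\partial t}\frac{\gamma}{\Psi}=-\frac\gamma\Psi\left[a(t)+\tilde a\Psi_\theta+\tilde a-\tilde a^2\Psi\right],$$
which gives (1).

To justify these rate computations, apply Dynkin's formula to the finite system $s\le L$ and let $L\to\infty$. A request at $s$ changes $\Phi$ by at most $e^{-\theta(s-1)}/\theta$, so Lemma 1 and dominated convergence apply. ∎

### 4.2 Customers Who Reserve

**Theorem 1.** *Consider a customer who reserves after a reservation load $t$. If $t<\rho_c$, the wait converges in distribution as $s\to\infty$ to a variable $D_t$ with $\mathbb P(D_t=0)=\varphi(t)$ and mean*
$$W_{AR}(t)=\frac{2-2a(t)(2-J(t))-\int_0^tg(u)^2du}{(2-J(t))^2}. \tag{2}$$
*The mean is strictly increasing and is of order $(\rho_c-t)^{-2}$ as $t\uparrow\rho_c$. If $t\ge\rho_c$, the wait tends to infinity in probability.*

*Proof.* We first find the mean of $B$. Let $M_\theta=\Psi/\theta$. As $\theta\downarrow0$, it increases to $M=1+t\,\mathbb E_tB$, which a priori may be infinite. Concavity in $\theta$ gives $\Psi_\theta\le M_\theta$. By (1),
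$$\partial_t\ln M_\theta\le a(t)(1+M_\theta).$$
Thus $J(1+1/M_\theta)$ is non-decreasing in $t$. It starts at $2$, so $1/M_\theta\ge\varphi$. Hence $M\le1/\varphi<\infty$ for $t<\rho_c$. Letting $\theta\downarrow0$ in the integrated form of (1), by dominated convergence, gives $(\ln M)'=a(1+M)$. Therefore $M=1/\varphi$.

By the key renewal theorem, $\mathbb P_t(x\in F_t)\to\varphi(t)$. Likewise, under $\mathbb P_t$ the wait converges to a variable $D_t$ with an atom $\varphi$ at zero and density $t\varphi\,\mathbb P_t(B>x)$. Thus
$$\mathbb Ee^{-\theta D_t}=\frac{\varphi\Psi}{\theta},\qquad w:=\mathbb ED_t=\frac{t\varphi}{2}\,\mathbb E_tB^2. \tag{3}$$
The same limit holds without conditioning. Indeed, with positive probability no desired time lies in $(0,1]$. On that event $0\in F_t$, and $F_t\cap[1,\infty)$ is a shifted copy of the unconditioned set. That set is therefore almost surely non-empty, and Lemma 2 applies at its first point.

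We next find $w$. Let $v=\theta^{-1}\ln(M/M_\theta)$, which tends to $w\in[0,\infty]$ as $\theta\downarrow0$. By (1),
$$\partial_tv=\frac{a-\tilde a}{\theta}(1+M)+\tilde a\,\frac{M-\Psi_\theta}{\theta}+\tilde a^2M_\theta. \tag{4}$$
Concavity of $1-e^{-\theta x}$ gives
$$M-\Psi_\theta=t\,\mathbb E_t[B(1-e^{-\theta B})]\le2t\,\mathbb E_t\int_0^B(1-e^{-\theta x})dx=2(M-M_\theta)\le2M\theta v.$$
Hence $\partial_tv\le2M+2Mv$. By Gronwall's inequality, $v$ is bounded uniformly in $\theta$ on compact subsets of $[0,\rho_c)$. So $w$ is finite, and $(M-\Psi_\theta)/\theta\to2w/\varphi$ boundedly. Passing to the limit in the integrated form of (4) gives
$$\varphi w'=2aw+a^2-a'(1+\varphi),\qquad w(0)=0. \tag{5}$$
In particular $w'>0$. Equation (5) is equivalent to
$$\big(w(2-J)^2\big)'=(2-J)(a^2J-2a').$$
The right side is positive and is the derivative of the numerator in (2). This proves (2) and the order of divergence.

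Finally, $F_t$ decreases with $t$, and $\mathbb P(D_u\le d)\le\varphi(u)(1+ud)\to0$ as $u\uparrow\rho_c$. This proves the claim for $t\ge\rho_c$. ∎

### 4.3 Customers Who Do Not Reserve

Let $\beta=-a'/a$. This is the mean of the density on $[0,1]$ proportional to $e^{-tx}$. Its variance is $-\beta'$ and its third central moment is $\beta''$, so $|\beta''|\le-\beta'$. The expansion
$$\beta(t)=\frac1t-\frac1{e^t-1}=\frac12-\sum_{j\ge1}\frac{2t}{t^2+4\pi^2j^2}$$
then shows that on $[0,1]$,
$$\tfrac5{12}\le\beta\le\tfrac12,\qquad -\tfrac1{12}\le\beta'<0,\qquad|\beta''|\le\tfrac1{12}. \tag{6}$$
Also $a>0.63$ on this interval. In particular $g'=(a-\beta)g>0$.

For $t<\rho_c$, define
$$c=\varphi/a,\qquad\kappa(t)=t+c(t),\qquad\omega=W_{AR}+\beta.$$
Since $\varphi'=-a(1+\varphi)$, we have $\kappa'=-k$, where $k=\varphi(1-\beta/a)$. By (6), $(\beta/a)'=(\beta'+\beta^2)/a>0$. Thus $0<k\le1/2$ and $k'<0$. The function $\kappa$ decreases strictly from $\kappa(0)=1$ to $\kappa(\rho_c)=\rho_c$. The next theorem identifies it as the total capacity of the server.

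**Theorem 2.** *Suppose that the total reservation load is $t\le\rho$. A customer who does not reserve has a finite expected wait $W_{AR'}(t)$ if and only if $t<\rho_c$ and $\rho<\kappa(t)$. In that case*
$$W_{AR'}(t)=W_{AR}(t)+G(t),\qquad G(t)=\frac{(\rho-t)\,\omega(t)}{\kappa(t)-\rho}. \tag{7}$$

*Proof.* The case $t\ge\rho_c$ follows from Theorem 1. Let $t<\rho_c$ and $\nu=\rho-t$.

When a customer without a reservation starts service, the remaining feasible period $X$ is exponential with rate $t$. The next such customer can start after a time
$$H=\min(X,1)+B\,\mathbf 1\{X<1\}.$$
Direct integration gives $1-\mathbb Ee^{-\theta H}=\tilde a\Psi$. Expanding at $\theta=0$ with (3), we get $\mathbb EH=1/c$ and $\mathbb EH^2=2\omega/c$.

Let $V$ be the virtual waiting time of these customers. By Lemma 2, it evolves as the workload of an $M/G/1$ queue with arrival rate $\nu$ and service time $H$, with additional jumps of size $B$ at rate $t$ while $V=0$. It is positive recurrent if $\nu\,\mathbb EH<1$, that is, if $\rho<\kappa(t)$. Otherwise it tends to infinity in probability.

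In the stable case, let $f(\theta)=\mathbb Ee^{-\theta V}$ and $p_0=\mathbb P(V=0)$. The stationary equation is
$$\theta(f-p_0)-\nu(1-\mathbb Ee^{-\theta H})f-p_0t(1-\mathbb E_te^{-\theta B})=0.$$
Solving and normalizing gives
$$f(\theta)=\frac{\varphi\Psi}{\theta}\cdot\frac{(1-\nu\,\mathbb EH)\theta}{\theta-\nu(1-\mathbb Ee^{-\theta H})}.$$
The first factor is the transform of $D_t$. The second is the Pollaczek–Khinchine transform, whose mean is $\nu\,\mathbb EH^2/(2(1-\nu\,\mathbb EH))=G(t)$. ∎

## 5 Equilibrium Analysis

Under any strategy, let $t(u)$ be the reservation load generated by ranks below $u$, and let $t=t(\rho)$. By Poisson thinning, a customer of rank $u$ prefers to reserve exactly when
$$C+W_{AR}(t(u))<W_{AR'}(t).$$
The left side is non-decreasing in $u$. Thus, up to null sets, every equilibrium is a threshold strategy in which the ranks below $t$ reserve.

**Definition 1.** An equilibrium is *none-make-AR* if $t=0$. It is *some-make-AR* if $t>0$ and $W_{AR'}(t)<\infty$. It is *jammed* if $t=\rho_c$.

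In a jammed equilibrium the mean wait is infinite, and a fraction $1-\rho_c/\rho$ of the customers has infinite waiting time. Let
$$\underline C=G(0)=\frac{\rho}{2(1-\rho)},\qquad\rho_1=\frac{16-\sqrt{118}}{23}.$$
Define $t^*=\rho$ if $\rho\le\rho_c$. Otherwise, define $t^*$ by $\kappa(t^*)=\rho$.

**Lemma 4.** *On $[0,t^*)$, the function $G$ behaves as follows.*

1. *If $\rho\le\rho_1$, it decreases strictly to $0$.*
2. *If $\rho_1<\rho<\rho_c$, it increases strictly to a maximum $\overline C$ and then decreases strictly to $0$.*
3. *If $\rho\ge\rho_c$, it increases strictly to infinity.*

*Proof.* Equation (5) can be written as
$$c\,\omega'=2\omega+\xi,\qquad\xi=a-\beta(1-\varphi)+c\beta'.$$
Using (6), $0<c\le1$ and $c'=-1-k$, we have $\xi>0.63-\frac12-\frac1{12}>0$ and
$$\xi'=-a\beta(2+\varphi)-\beta'(2-\varphi+k)+c\beta''\le-0.525+\tfrac5{24}+\tfrac1{12}<0.$$
So $\xi/\omega$ is positive and decreasing. Let $\eta=\omega'/\omega=(2+\xi/\omega)/c$. Then $\eta>2/c$ and
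$$\eta'\le(1+k)\eta/c<\eta^2.$$
Let $p=k/(\kappa-\rho)>0$. Since $k'<0$, we also have $p'<p^2$. Now
$$(\ln G)'=\eta+p-\frac1{\rho-t}.$$
Wherever this vanishes, $(\ln G)''<\eta^2+p^2-(\eta+p)^2<0$. Hence $G'$ has at most one zero, and it is negative after that zero.

At $t=0$ we have $\omega=k=1/2$ and $\xi=11/12$, so
$$(\ln G)'(0)=\frac{23}6+\frac1{2(1-\rho)}-\frac1\rho.$$
This is increasing in $\rho$ and vanishes at $\rho_1$.

It remains to find the limit at $t^*$. By (7), it is $0$ if $\rho<\rho_c$ and infinite if $\rho>\rho_c$. If $\rho=\rho_c$, then $\kappa(t)-\rho\le(\rho-t)/2$, so $G\ge2\omega\to\infty$. An infinite limit excludes a zero of $G'$. ∎

**Theorem 3.** *The equilibria of the game are as follows.*

*When $\rho\le\rho_1$:*

- *If $C<\underline C$, the only equilibrium is some-make-AR.*
- *If $C>\underline C$, the only equilibrium is none-make-AR.*

*When $\rho_1<\rho<\rho_c$:*

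- *If $C<\underline C$, the only equilibrium is some-make-AR.*
- *If $\underline C<C<\overline C$, there are three equilibria: one none-make-AR and two some-make-AR.*
- *If $C>\overline C$, the only equilibrium is none-make-AR.*

*When $\rho_c\le\rho<1$:*

- *If $C<\underline C$, the only equilibrium is jammed.*
- *If $C>\underline C$, there are three equilibria: one none-make-AR, one some-make-AR and one jammed.*

*Proof.* The threshold $0$ is an equilibrium if and only if $C\ge\underline C$. Since $W_{AR}$ is continuous and strictly increasing, $t\in(0,t^*)$ is an equilibrium if and only if $G(t)=C$. Lemma 4 counts these solutions. If $\rho<\rho_c$, the remaining threshold $t=\rho$ is not an equilibrium, because $G(\rho)=0<C$.

If $\rho\ge\rho_c$ and $t\ge t^*$, then $W_{AR'}(t)=\infty$. For $t<\rho_c$, every customer prefers to reserve, so $t$ is not an equilibrium. For $t\ge\rho_c$, exactly the ranks below $\rho_c$ obtain a finite cost by reserving. Hence the only equilibrium in this range is $t=\rho_c$. ∎

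**Example 1.** Let $\rho=0.9$. Without AR, the mean wait is $4.5$. Here $t^*\approx0.275$, so the queue becomes unstable once about 31% of the customers reserve. For every $C<4.5$ the equilibrium is jammed, and about 6.5% of the customers have infinite waiting time.

### 5.1 Revenue and Learning

Suppose that $C$ is a fee, so that the revenue rate is $tC$. The *price of conservatism* (PoC) is the largest equilibrium revenue divided by the supremum of the revenues that a fee can guarantee in all of its equilibria. Under preemption it diverges only as $\rho\to1$, at order $(1-\rho)^{-1}$.

**Corollary 1.** *As $\rho\uparrow\rho_c$, the PoC is of order $(\rho_c-\rho)^{-2}$. If $\rho_c\le\rho<1$, every fee that guarantees positive revenue jams the system.*

*Proof.* Let $\varepsilon=\rho_c-\rho>0$ and $\nu=\rho-t$. By Theorem 1, $\omega$ is of order $(\varepsilon+\nu)^{-2}$. Also $\varepsilon\le\kappa-\rho\le\varepsilon+(\varepsilon+\nu)/2$. Thus $\max_t tG(t)$ is of order $\varepsilon^{-2}$, and this order is reached at $\nu=\varepsilon$.

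Only fees below $\underline C$ guarantee positive revenue. For small $\varepsilon$, Lemma 4 places their equilibrium thresholds in $(\rho-\varepsilon,\rho)$. The best guaranteed revenue therefore has a finite positive limit. For $\rho\ge\rho_c$, these fees jam the system by Theorem 3. ∎

Under *strategy learning*, customers best-respond at each step to the threshold of the previous step. Let $t^e$ be the some-make-AR threshold in the last case of Theorem 3.

**Corollary 2.** *Let $\rho_c\le\rho<1$. If $C<\underline C$, strategy learning reaches the jammed equilibrium within two steps from every initial threshold. If $C>\underline C$, it does so from every threshold above $t^e$, and it reaches none-make-AR in finitely many steps from every threshold below $t^e$.*

*Proof.* If $t<\rho_c$ and $C+W_{AR}(t)<W_{AR'}(t)$, the best response is $\rho$. The best response to any $t\ge\rho_c$ is $\rho_c$. If $t<t^e$, the best response $t'$ satisfies $W_{AR}(t')=(W_{AR}(t)+G(t)-C)^+$. Since $G$ is increasing, $W_{AR}$ then falls by at least a fixed amount at each step until it reaches zero. ∎

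## 6 Rolling Reservations

We now remove the separation between booking and service. Requests are issued at the epochs $\tau$ of a Poisson process of rate $\rho<1$ on $\mathbb R$. A request issued at $\tau$ desires the time $\tau+TR$ and immediately receives the first feasible start from that time on. The marks $R\in[0,1]$ are i.i.d., and customers are not strategic. We assume that
$$n(r)=\rho\,\mathbb P(R>r)$$
is continuous and strictly decreasing on $[0,1]$. An atom at $R=0$, representing walk-ins, is allowed.

By induction, each job ends at most $T$ time units after it would leave an ordinary $M/D/1$ queue fed at the issue epochs. The same holds in every subsystem. An idle period of length $T$ in that queue therefore clears the calendar. This defines a stationary regime, to which Lemma 1 and the restart property in Lemma 2 apply.

Let $F$ be the feasible set just before time $0$. For $z\ge0$, let $D^T(z)$ be the distance from $z$ to the first point of $F$ at or after $z$. Since Poisson arrivals see time averages, a typical customer waits $W=D^T(TR)$, with $R$ independent of $F$. Let $Z=TR+W$ be the time from request to start. Define
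$$\ell_T(z)=\mathbb P(z\in F^{\le z}),\qquad\gamma_T(z)=\mathbb P(z\in F^{>z}),$$
so that $\mathbb P(z\in F)=\ell_T(z)\gamma_T(z)$. Limits below are taken as $T\to\infty$.

**Lemma 5.** *Fix $K$. Uniformly in $z\ge0$, the total variation distance between $(F^{>z}-z)\cap[0,K]$ and $F_{n(z/T)}\cap[0,K]$ tends to zero. The law of $F_t\cap[0,K]$ is continuous in $t$ in total variation. In particular, $\gamma_T(z)=1/J(n(z/T))+o(1)$ uniformly.*

*Proof.* By part 1 of Lemma 1, up to an arbitrarily small error probability, only desired times in a window $(z,z+K']$ of fixed length matter. This also gives continuity in $t$.

The requests already issued in the window are the points $(s,R)$ with $R>s/T$, taken in increasing order of $s-TR$. These are the points with $R>z/T$, in decreasing order of $R$, unless a positive mark lies within $K'/T$ of $z/T$ or of another positive mark. By uniform continuity of $n$, that event has probability $o(1)$. The ranks $u=n(R)$ then give the model of Section 3. ∎

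The main tool is a conservation law. It says that a job placed where the density of requests is $t$ uses an amount $g(t)$ of a total budget of $1$.

**Lemma 6.** *Uniformly in $z\ge0$,*
$$\rho\,\mathbb E[g(n(Z/T));Z\ge z]-o(1)\le1-\ell_T(z)\le\rho\,\mathbb E[g(n(Z/T));Z\ge z-1]+o(1).$$

*Proof.* Consider a request issued at $\tau$ with desired time $s$. Call $y\ge s$ a *candidate* for it if it receives the start $y$ in the subsystem of desired times at most $y$. Each candidate is a desired time plus a non-negative integer, and being a candidate depends only on that subsystem. As in Lemma 2, the requests with desired times above $y$ remain an independent Poisson process.

Let $\pi(d\zeta)$ be the rate of request–candidate pairs with $y-\tau\in d\zeta$. By Lemma 1, the actual start is $y$ if and only if $y$ is a candidate and $y\in F^{>y}$ just before $\tau$. Hence
$$\gamma_T(\zeta)\,\pi(d\zeta)=\rho\,\mathbb P(Z\in d\zeta). \tag{8}$$

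If $z\notin F^{\le z}$, exactly one request removed $z$ in that subsystem. Its start was $y=z-h$ for some $h\in[0,1)$. Both $y$ and $z$ were feasible just before this request, so all of $[y,z]$ was feasible. Hence no earlier request desired a time in $(y,z]$, and $y$ is a candidate. Conversely, a request with a candidate $y\in(z-1,z]$ removes $z$ if no earlier request desired a time in $(y,z]$.

The request is issued before time $0$ exactly when $\zeta>z-h$. Counting these requests and using stationarity,
$$1-\ell_T(z)=\int_0^1\int_{\zeta>z-h}\exp\left(-\int_0^hn\Big(\frac{\zeta+x}T\Big)dx\right)\pi(d\zeta)\,dh.$$
The range of $\zeta$ contains $\{\zeta\ge z\}$ and is contained in $\{\zeta\ge z-1\}$. The integral of the exponential over $h$ is $a(n(\zeta/T))+o(1)$, uniformly. The claim follows from (8), Lemma 5 and $g=aJ$. ∎

With $t^*$ as in Section 5, define
$$r^*=\min\{r\ge0:n(r)\le t^*\}.$$
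Note that $r^*<1$.

**Lemma 7.** *If $z_T/T\to r\in(r^*,1]$, then $D^T(z_T)$ is tight.*

*Proof.* Let $t=n(r)<t^*$. Then $t<\rho_c$ and $c(t)>\rho-t$. Since $cg=2-J$,
$$2-J(t)>(\rho-t)g(t). \tag{9}$$
Take a subsequence along which $D^T(z_T)$ converges in distribution on $[0,\infty]$, and let $q$ be the limiting mass at infinity. We estimate $\ell_T(z_T+K)$, letting first $T$ and then $K$ tend to infinity.

For an upper bound, restart at the first feasible point after $z_T$. If $D^T(z_T)\le K/2$, the conditional probability that $z_T+K$ is feasible tends to $\varphi(t)$, by Lemma 5 and the proof of Theorem 1. The event $K/2<D^T(z_T)\le K$ has vanishing probability. If $D^T(z_T)>K$, the point is blocked. Dividing by $\gamma_T\to1/J(t)$ gives
$$\ell_T(z_T+K)\le(1-q)(2-J(t))+o(1).$$

For a lower bound, apply Lemma 6 at $z_T+K$. Since $Z\ge TR$ and $g\circ n$ is non-increasing, customers with $TR>z_T$ contribute at most $\int_0^tg+o(1)=J(t)-1+o(1)$. The other customers have rate $\rho-t+o(1)$. They contribute only if $D^T(z_T)\ge K-1$, and then each has weight at most $g(t)+o(1)$. Since $R$ is independent of $F$,
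$$\ell_T(z_T+K)\ge2-J(t)-q(\rho-t)g(t)-o(1).$$

Together, the bounds give $q(2-J(t))\le q(\rho-t)g(t)$. By (9), $q=0$. ∎

**Theorem 4.** *In the rolling system, as $T\to\infty$:*

1. *For every $r\in(r^*,1]$, the wait $D^T(rT)$ converges in distribution to the variable $D_{n(r)}$ of Theorem 1.*
2. *$W/T-(r^*-R)^+\to0$ in $L^1$. Hence $\mathbb EW/T\to\mathbb E(r^*-R)^+$.*

*The last limit is positive if and only if $n(0)>t^*$. If there are no walk-ins, this is equivalent to $\rho>\rho_c$.*

*Proof.* Lemma 7 holds for every sequence $z_T$, so tightness is uniform over $|z-rT|\le\sqrt T$. For large $K$ and then large $T$, the first feasible point after $rT-K$ thus precedes $rT-K/2$ with probability close to one. Restart there and apply Lemma 5. The convergence under $\mathbb P_{n(r)}$ in the proof of Theorem 1 gives part 1.

Part 1 implies part 2, in probability, on $\{R>r^*\}$. The map $z\mapsto z+D^T(z)$ is non-decreasing. On $\{R\le r^*\}$ we therefore have $Z/T\le r^*+o(1)$ in probability, which suffices when $r^*=0$.

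If $r^*>0$, then $n(r^*)=t^*<\rho$ and $\kappa(t^*)=\rho$. Lemma 6 at $z=0$ gives $\rho\,\mathbb E\,g(n(Z/T))\le1+o(1)$. Customers with $R>r^*$ contribute $J(t^*)-1+o(1)$. Hence
$$\rho\,\mathbb E[g(n(Z/T));R\le r^*]\le2-J(t^*)+o(1)=(\rho-t^*)g(t^*)+o(1).$$
The customers on the left have rate $\rho-t^*$, and their weights are at least $g(t^*)-o(1)$ in probability. Their weights must therefore converge to $g(t^*)$. Since $g\circ n$ is strictly decreasing on $[0,1]$, we get $Z/T\to r^*$ on $\{R\le r^*\}$.

Finally, $W$ is at most $T$ plus the wait in the ordinary $M/D/1$ queue. So $W/T$ is uniformly integrable, and the convergence holds in $L^1$. ∎

**Example 2.** Let $\rho=0.9$ and let $R$ be uniform. Then $r^*=1-t^*/\rho\approx0.69$. Customers who ask for an earlier time are pushed to about $0.69\,T$, and the mean wait is about $0.24\,T$. With preemption, the wait would be bounded by an $M/D/1$ busy period for every $T$.

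## 7 General Service Times

We return to the two-period model. Service times $S>0$ are now i.i.d. with finite mean $m$ and are known at booking. Reservations have rate $\lambda$. Customers who do not reserve have no effect on those who do, so we omit them.

Restrict the system to desired times in $[0,L]$, and let $N_L(d)$ be the number of customers who wait more than $d$. The system is *stable* if
$$\lim_{d\to\infty}\limsup_{L\to\infty}\mathbb EN_L(d)/L=0.$$
The *capacity* $\lambda_c$ is the supremum of the stable rates. For $S=1$, Lemma 1 and Theorem 1 give $\lambda_c=\rho_c$. Define
$$I(\lambda)=\int_0^\lambda\frac{\mathbb Ee^{uS}-1}u\,du,\qquad\lambda_0=\sup\{\lambda\ge0:I(\lambda)<1\}.$$

**Theorem 5.** *For every service time distribution with finite mean,*
$$\lambda_0\le\lambda_c\le\tfrac52\lambda_0.$$
*In particular, $\lambda_c=0$ if and only if $\mathbb Ee^{uS}=\infty$ for all $u>0$. The upper bound holds for every rule that irrevocably assigns an uninterrupted slot, no earlier than desired, upon each request, and grants the desired slot whenever it is free.*

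*Proof.* We begin with the lower bound. Construct a set $U$, initially empty. In booking order, each request $(s,S)$ finds the first $y\ge s$ such that $[y,y+S)$ misses $U$, and adds all of $[s,y+S)$ to $U$. This is the preemptive-repeat priority queue. By induction, $U$ contains all actual reservations, and each actual start is at most the corresponding $y$.

Also by induction, $U\cap[0,x]$ depends only on requests with $s\le x$. If $x\notin U$, all of these have finished by $x$. After ranks up to $t$ have booked, $U$ therefore consists of i.i.d. busy periods, possibly infinite, separated by exponential idle periods of rate $t$.

A new request of size $S$ consumes idle periods until it finds one of length at least $S$. With $X$ exponential of rate $t$, the mean idle time consumed, given $S$, is at most
$$\frac{\mathbb E\min(X,S)}{\mathbb P(X\ge S)}=\frac{e^{tS}-1}{t}.$$
Integrating over requests gives $\mathbb E|U\cap[0,L]|\le L\,I(\lambda)$. If $I(\lambda)<1$, busy periods must have finite mean, and so must the number of customers in one. Each wait is bounded by the customer's busy period, so the renewal-reward theorem gives stability.

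For the upper bound, suppose that some rate $\lambda>0$ is stable, and rescale time so that $\lambda=1$. Fix $x>0$ and let
$$A(x)=\mathbb E(S-x)^+,\qquad Q(x)=\mathbb E(x-S)^+.$$
Let $Lf(t)$ be the expected measure of the points $y\in[0,L-x]$ such that $(y,y+x)$ is unreserved after ranks up to $t$ have booked.

Such a point is removed by any request whose desired slot lies inside $(y,y+x)$. These requests have rate $Q$. In addition, each job with $S>x$ that is placed inside $[0,L]$ removes a set of such points of measure at least $S-x$. Hence
$$f'\le-Qf-A+\delta_L(t),$$
where $\delta_L\ge0$ accounts for the jobs that end after $L$. For any $b,d>0$,
$$\int_0^1\delta_L(t)\,dt\le\mathbb E[S;S>b]+\frac{b\,(\mathbb EN_L(d)+d+b)}{L}.$$
By stability, this vanishes on letting $L$, $d$ and $b$ tend to infinity in that order. Multiply the differential inequality by $e^{Qt}$ and integrate. Since $f(0)\le1$ and $f(1)\ge0$,
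$$A(x)\le h(Q(x)),\qquad h(q)=\frac q{e^q-1},\quad h(0)=1.$$
Letting $x\downarrow0$ gives $m\le1$. Then $Q(x)\ge(x-1)^+$, and $h$ is decreasing, so $A(x)\le h((x-1)^+)$. For $0<u\le2/5$ it follows that
$$\int_0^\infty e^{ux}A(x)\,dx\le\frac{e^u-1}u+e^u\sum_{j\ge1}\frac1{(j-u)^2}<1.25+1.5\cdot3.7<7.$$
Here the sum is at most $0.6^{-2}+\int_{1.1}^\infty x^{-2}dx<3.7$, by convexity. Since
$$\frac{\mathbb Ee^{uS}-1}u=m+u\int_0^\infty e^{ux}A(x)\,dx,$$
we obtain $I(2/5)\le0.4+7\cdot0.08<1$. Thus $\lambda_0\ge\frac25\lambda$. ∎

## 8 Conclusion and Future Work

When service cannot be interrupted, a customer who reserves imposes two costs on the others: a loss of priority and a loss of capacity. For the $M/D/1$ queue we computed both exactly. The capacity falls from $1$ to about $0.8417$ along the curve $\kappa$, and above that load cheap reservations destabilize the queue at equilibrium. The same curve determines the backlog of a rolling system with long lead times. With heavy-tailed service times, the two-period system has no reservation capacity at all.

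These results concern providers that grant arbitrary starting times. With equal service times, a fixed grid of slots avoids unusable gaps, at the price of delaying almost every customer. The best such restriction for unequal service times remains open. So do the exact capacity for non-deterministic service times, the case of several servers, and the equilibria of the rolling system.

## References

Asmussen, S., P. Fiorini, L. Lipsky, T. Rolski, R. Sheahan. 2008. Asymptotic behavior of total times for jobs that must start over if a failure occurs. *Math. Oper. Res.* 33.

Coffman, E. G., L. Flatto, P. Jelenković, B. Poonen. 1998. Packing random intervals on-line. *Algorithmica* 22.

Ehrenborg, R., S. Wagner, M. Yin. Continuous parking sequences. arXiv:2612.41502.

Evans, J. W. 1993. Random and cooperative sequential adsorption. *Rev. Mod. Phys.* 65.

Feitelson, D. G., A. Mu'alem Weil. 1998. Utilization and predictability in scheduling the IBM SP2 with backfilling. *Proc. IPPS/SPDP*.

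Fuhrmann, S. W., R. B. Cooper. 1985. Stochastic decompositions in the M/G/1 queue with generalized vacations. *Oper. Res.* 33.

Gaver, D. P. 1962. A waiting line with interrupted service, including priorities. *J. Roy. Statist. Soc. B* 24.

Hassin, R., M. Haviv. 2003. *To Queue or Not to Queue*. Kluwer.

Haviv, M., E. Winter. 2020. An optimal mechanism charging for priority in a queue. arXiv:2002.06533.

Konheim, A. G., B. Weiss. 1966. An occupancy discipline and applications. *SIAM J. Appl. Math.* 14.

Levi, R., C. Shi. 2015. Dynamic allocation problems in loss network systems with advanced reservation. arXiv:1505.03774.

Maillardet, R. J., P. G. Taylor. 2016. Queues with advanced reservations: an infinite-server proxy for the bookings diary. *Adv. Appl. Probab.* 48.

Rényi, A. 1958. On a one-dimensional problem concerning random space-filling. *Publ. Math. Inst. Hung. Acad. Sci.* 3.

Rodgers, G. J., J. A. N. Filipe. 1997. Accelerated random sequential adsorption. *J. Phys. A* 30.

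Simhon, E., D. Starobinski. 2014. Game-theoretic analysis of advance reservation services. *Proc. CISS*.

Simhon, E., D. Starobinski. 2018. Equilibrium and learning in queues with advance reservations. arXiv:1806.08016.

Smith, W., I. Foster, V. Taylor. 2000. Scheduling with advanced reservations. *Proc. IPDPS*.

Virtamo, J. T. 1992. A model of reservation systems. *IEEE Trans. Commun.* 40.
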